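# When is the median of the medians the median?

Claude

*Autonomous unpublished manuscript*

## Abstract

A data file of length $n$ that does not fit in memory can be summarized by the medians of $m$ sub-files of length $l$. For disjoint sub-files, the median of these medians can fall near a quartile. We allow the sub-files to overlap and to carry weights, and we determine the exponent of the amount of data that must be read for the answer to be exact on every dataset. It is $ml=n^{3-o(1)}$ for all odd $l$ from $5$ to $n^{1-\delta}$, and $\Theta(n^3)$ for each fixed odd $l\ge5$, whereas $\Theta(n^2)$ is the answer for $l=3$. The proof gives the trade-off between reading and rank error up to a factor $n^{o(1)}$. Equivalently, we obtain a nearly tight cubic lower bound on the wires of a majority of unbiased majorities that computes majority.

## 1 Introduction

Hosseini (2010) asked whether the median of the medians of the pieces of a large file approximates the median of the file. He showed by an example that it need not, and turned to a coarsening algorithm that keeps many order statistics from each piece.

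His example uses disjoint pieces. But a file can be read several times and cut differently each time. In the extreme case where every subset of a given odd length is used, the median of the medians is exactly the median. So the method can be repaired, and the issue is the cost.

> **Question.** *If the sub-files may overlap and are chosen as well as possible, how much data must be read before the median of their medians equals the median of every dataset?*

Table 1 gives our answer. In its last two rows, random sub-files are essentially optimal.

| Odd length $l$ of the sub-files | Least number $ml$ of entries read |
|---|---|
| $1$ | $n$ |
| $3$ | $\Theta(n^2)$ |
| fixed $l\ge5$ | $\Theta(n^3)$ |
| $5\le l\le n^{1-\delta}$ | $n^{3-o(1)}$ |

*Table 1: The cost of an exact median of medians, for fixed $\delta>0$.*

Section 3 states the main theorem and gives the constructions. After some preliminary results, the lower bound is proved for short sub-files in Section 5 and for long ones in Section 6. Section 7 gives applications and the limits of the result.

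## 2 Previous work

Medians of disjoint groups underlie the remedian of Rousseeuw and Bassett (1990). Algorithms that keep regularly spaced order statistics from each group were analysed by Alsabti, Ranka and Singh (1997), and for unequal groups by Hosseini (2010).

On data with two values a median is a majority, so the closest work is in circuit complexity. Kulikov and Podolskii (2017) asked for the least $k$ such that the majority of $n$ bits is computed by two layers of threshold gates of fan-in $k$. They proved $k\ge n^{13/19-o(1)}$. For gates without repeated inputs, Engels, Garg, Makino and Rao (2020) raised the exponent to $4/5$, and Hrubeš, Natarajan Ramamoorthy, Rao and Yehudayoff (2019) proved $k\ge n/2-o(n)$. Posobin (2017) gave a construction with $k\le 2n/3+4$. Lecomte, Ramakrishnan and Tan (2022) treated arbitrary local gates.

In our setting the best of these results gives $m\ge n/2-o(n)$. No bound that allows arbitrary thresholds can exceed $n$, since one may sort disjoint sub-files and keep everything. For medians we prove $m\ge n^{3-o(1)}/l$, which is more than quadratic.

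Radhakrishnan and Ta-Shma (2000) proved optimal lower bounds for samplers, where nearly all sub-files must be representative of the data. Here only a bare majority has to be on the correct side. Large errors on the two sides may cancel, and the main task is to limit this cancellation.

Several tools are borrowed. Our upper bound is the random sampling argument of Valiant (1984), also used by Kulikov and Podolskii. Choosing one argument of a multilinear form as a function of the others is the idea of Littlewood's mixed-norm inequality; see Dinur, Friedgut, Kindler and O'Donnell (2007) for its use on the cube. Inequality (9) below is a weighted form of Selberg's inequality.

## 3 The median of the medians with overlapping sub-files

Throughout, $n$ and $l$ are odd and $l\le n/2$. We write $[n]=\{1,\dots,n\}$ and $z(S)=\sum_{a\in S}z_a$. The notation $A\lesssim B$ means $A=O(B)$.

**Definition 3.1.** A *design* consists of sets $S_1,\dots,S_m\subset[n]$ of size $l$, called sub-files, and weights $\omega_i>0$ with sum $1$. For a data vector $x\in\mathbb R^n$, let $M_i$ be the median of $(x_a)_{a\in S_i}$. The *median of the medians* $M'$ is the least number with $\sum_{i:M_i\le M'}\omega_i\ge1/2$.

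The *rank error* of the design is the least integer $e$ such that, for every $x$, at most $(n-1)/2+e$ observations lie strictly on either side of $M'$. The design is *exact* if $e=0$.

The worst case is attained by distinct observations. Hence the worst-case probability loss of Hosseini (2010), the fraction of observations strictly between $M'$ and the median, is $\max(e-1,0)/n$.

**Theorem 3.1.** *Let $\delta>0$ and let $n$ be sufficiently large. Every design with $5\le l\le n^{1-\delta}$ and $ml\ge n$ satisfies*
$$2e+1\ \ge\ \frac{n^{3/2-\delta}}{\sqrt{ml}}.$$

This is nearly sharp for all $m$.

**Theorem 3.2.** *There is an absolute constant $C$ such that, for all $n,l,m$, some design with equal weights has $e\le Cn^{3/2}/\sqrt{ml}$. In particular it is exact if $ml>C^2n^3$.*

**Proof.** Let $g\le n$ be odd, let $x\in\{\pm1\}^n$ have $x([n])=g$, and put $\pi=\Pr(x(S)<0)$ for a uniformly random $l$-set $S$. We claim that
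$$4\pi(1-\pi)\le\exp(-cg^2l/n^2)\tag{1}$$
for an absolute $c>0$.

First let $g\le n/(2\sqrt l)$. Raise the total from $-g$ to $g$ by changing $g$ coordinates one at a time. Put $a=(n-1)/2$ and $b=(l-1)/2$. If the other coordinates sum to $2d$, a step changes the sign of $x(S)$ with probability
$$\frac ln\,\frac{\binom{a+d}b\binom{a-d}b}{\binom{2a}{2b}}\ \ge\ \frac ln\binom{2b}{b}4^{-b}\prod_{i<b}\Big(1-\frac{d^2}{(a-i)^2}\Big)\ \ge\ \frac{\sqrt l}{3n}.$$
So $1-2\pi\ge g\sqrt l/(3n)$, which gives (1). For larger $g$, monotonicity keeps $\pi$ bounded away from $1/2$, and Hoeffding's inequality gives $\pi\le\exp(-g^2l/2n^2)$. Together these give (1) again.

Now choose $m$ sub-files independently. At least half of them have negative sum with probability at most $(4\pi(1-\pi))^{m/2}$. This is below $2^{-n}$ once $g\ge Cn^{3/2}/\sqrt{ml}$. Take the least such odd $g$; if $g>n$ there is nothing to prove. By a union bound and monotonicity, some design has a strict majority of positive sums whenever $x([n])\ge g$.

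For real data, apply this to the sign vector marking the observations above $M'$, and to the one marking those below $M'$. It follows that $e\le(g-1)/2$. ∎

Two examples show that some restriction on $l$ is needed at both ends.

**Example 3.1** ($l=3$). Use the $n(n-2)$ triples $\{a,a+1,c\}$, with indices modulo $n$ and $c\ne a,a+1$. The majority of three signs is $(x_a+x_b+x_c-x_ax_bx_c)/2$. Summing over the triples gives
$$x([n])\Big(n-2+\tfrac12\sum_a(1-x_ax_{a+1})\Big),$$
which has the sign of $x([n])$. So the design is exact.

**Example 3.2** ($n=2l+1$). Use the $n$ arcs $S_i=\{i+1,\dots,i+l\}$ modulo $n$. The arcs $S_i$ and $S_{i+l}$ are disjoint and miss one point. If $x([n])\ge1$, they cannot both have negative sum. The map $i\mapsto i+l$ is a single odd cycle, so fewer than half of the arcs have negative sum. This design is exact as well.

## 4 Preliminary results

Fix a design. Put $g=2e+1$, $t=ml/n$, and
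$$F(x)=\sum_i\omega_i\operatorname{sgn}x(S_i),\qquad x\in\{\pm1\}^n.$$
Call $x$ *balanced* if $|x([n])|=1$. Let $Z=\{z\in\mathbb R^n:z([n])=0\}$. For $u\in[-1,1]^n$, the symbols $\Pr_u$ and $E_u$ refer to independent signs $x_a$ with means $u_a$. The Euclidean norm is $|z|$.

**Lemma 4.1** (Balanced data lemma).

a) *If $x([n])\le-g$, then $F(x)\le0$.*

b) *There are numbers $\pi_1,\pi_3,\ldots\ge0$ with $\sum_w\pi_w\lesssim gl/n$ such that every balanced $x$ satisfies $|F(x)|\le\sum_i\omega_i\pi_{|x(S_i)|}$.*

**Proof.** a) At least $(n+1)/2+e$ observations equal $-1$, so $M'=-1$.

b) Change $(x([n])+g)/2$ randomly chosen positive coordinates to $-1$, obtaining $x'$. By a), $F(x)\le F(x)-F(x')$. A sub-file with $x(S_i)=w$ changes sign only if $w>0$ and it contains at least $w/2$ changed coordinates.

The number of these is stochastically dominated by a hypergeometric variable $X_\pm$ of mean $O(gl/n)$, whose law depends only on the sign of $x([n])$. Take $\pi_w=2\Pr(X_+\ge w/2)+2\Pr(X_-\ge w/2)$. This bounds $F(x)$ from above, and applying it to $-x$ gives the lower bound. ∎

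The next lemma is a standard local limit estimate (Petrov, 1975, Chapter VII).

**Lemma 4.2.** *Let $X$ be a sum of $k$ independent signs with means in $[-\frac12,\frac12]$, and let $V=\operatorname{Var}X$. For $w\equiv k\pmod 2$ we have $\Pr(X=w)\lesssim k^{-1/2}$ and*
$$\Pr(X=w)=\sqrt{\frac2{\pi V}}\Big(1+O\Big(\frac{1+(w-EX)^2}{k}\Big)\Big).$$

**Proof.** On $|\psi|\le\pi/2$, the characteristic function of $X-EX$ is
$$e^{-V\psi^2/2}(1-i\kappa_3\psi^3/6)+O\big((k\psi^4+k^2\psi^6)e^{-ck\psi^2}\big),$$
where $|\kappa_3|\lesssim k$. Its modulus is at most $e^{-ck\psi^2}$, which gives the first bound. In Fourier inversion, the cubic term contributes $O(|w-EX|k^{-3/2})$ and the remainder contributes $O(k^{-3/2})$. ∎

We also use three classical facts.

- **Markov's coefficient inequality.** A polynomial $p$ of degree at most $D$ satisfies $|p^{(q)}(0)|\le D^q\max_{[-1,1]}|p|$.
- **Polarization.** If a symmetric $q$-linear form satisfies $|T(z,\dots,z)|\le N(z)^q$ for a norm $N$, then $|T(z_1,\dots,z_q)|\le C_q\prod_\nu N(z_\nu)$.
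- **Hypercontractivity.** A polynomial $Y$ of degree $q$ in independent Gaussians or independent uniform signs satisfies $\|Y\|_p\le(p-1)^{q/2}\|Y\|_2$ for $p\ge2$. Hence also $\|Y\|_2\le C_q\|Y\|_1$ (O'Donnell, 2014).

## 5 Short sub-files

**Theorem 5.1.** *With absolute implied constants, the following hold.*

a) *If $l\ge5$ and $ml\ge n$, then $2e+1\gtrsim n^{3/2}/(l^6\sqrt{ml})$.*

b) *If $l=3$ and the design is exact, then $m\gtrsim n^2$.*

**Proof.** We may assume that $n$ is large and $l\le n^{1/6}$, since a) is trivial otherwise.

*Step 1: the linear and cubic parts of $F$ are small.* Extend $F$ multilinearly, so that $F(u)=E_uF(x)$. Let $u\in Z$ with $\|u\|_\infty\le1/2$. By Lemma 4.2 applied outside $S_i$, the probability that $x$ is balanced given $x(S_i)$ is constant up to a factor $1+O(l^2/n)$. So conditioning on balance changes $E_uF$ by $O(l^2/n)$. Lemma 4.1 b) now gives $|F(u)|\lesssim l^2g/n$. By Markov's inequality applied to $\tau\mapsto F(\tau u)$, the linear and cubic parts of $F(u)$ are $O(l^5g/n)$.

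Choose $i$ with probability $\omega_i$, and list $S_i$ in random order as $A_1,\dots,A_l$. Let $\nu_r$ be the law of $(A_1,\dots,A_r)$.

The majority of $l$ signs has Fourier coefficient $\mu\asymp l^{-1/2}$ on singletons and $-\mu/(l-2)$ on triples (O'Donnell, 2014, Section 5.3). Thus the linear and cubic parts of $F(u)$ are
$$l\mu\,E\,u_{A_1}\qquad\text{and}\qquad-\tfrac16l(l-1)\mu\,E\,u_{A_1}u_{A_2}u_{A_3}.$$
Both prefactors are bounded away from zero.

Put $f_r=n^r\nu_r$, and centre $\nu_3$ in each of its arguments:
$$n^3\tilde\nu(a,b,c)=f_3(a,b,c)-f_2(a,b)-f_2(a,c)-f_2(b,c)+f_1(a)+f_1(b)+f_1(c)-1.$$
By polarization, $\left|\sum\tilde\nu(a,b,c)u_av_bw_c\right|\lesssim l^5g/n$ for all sign vectors $u,v,w$. Take $v$ and $w$ at random, choose $u$ to maximize the sum, and use hypercontractivity. Together with the bound on the linear part, this gives
$$\sum_a|\nu_1(a)-1/n|\le\Delta,\qquad\sum_a\Big(\sum_{b,c}\tilde\nu(a,b,c)^2\Big)^{1/2}\le\Delta,\tag{2}$$
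where $\Delta=Cl^5g/n$. If $\Delta>1/100$ then a) holds, and in b) we have $\Delta=O(1/n)$. So assume $\Delta\le1/100$.

*Step 2: isolated triples.* Call a triple *isolated* if its $f_3$ is at least $8$ and at least $8$ times the $f_2$ of each of its pairs. On such a triple $\tilde\nu\ge\nu_3/2$. Suppose that
$$\Pr\big((A_1,A_2,A_3)\text{ is isolated}\big)\ge1/20.\tag{3}$$
At most $n/100$ observations lie in more than $100t$ sub-files, and by (2) their $\nu_1$-mass is at most $1/50$. For any other $a$, at most $100tl^2$ pairs $(b,c)$ have $\nu_3(a,b,c)>0$. The Cauchy–Schwarz inequality and (2) give $\Delta\gtrsim(tl^2)^{-1/2}$. This is the inequality in a).

*Step 3: proof of (3) for $l\ge5$.* We may assume $ml^3\le n^3/(2\cdot10^6)$, since a) is trivial otherwise. For $(a,b,c)=(A_1,A_2,A_3)$, consider the conditions
$$f_1(a)\le2,\qquad f_3(a,b,c)\ge20000,\qquad\nu_3(a,b,c)\ge\frac{\nu_2(a,b)\nu_2(a,c)}{100\,\nu_1(a)}.$$
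The first fails with probability at most $2\Delta$. The second fails with probability at most $1/100$, because $\nu_3$ has at most $ml^3$ support points. The third fails with probability at most $1/100$, because $\nu_2(a,b)\nu_2(a,c)/\nu_1(a)$ sums to $1$.

Among $A_1,\dots,A_5$ there are $5$, $10$ and $30$ instances of these conditions. All of them hold with probability at least $1/2$. On this event, call a pair *close* if $f_2>1600$.

Consider a triple that is not isolated, and let $\{a,b\}$ be its pair with the largest $f_2$. Then $f_2(a,b)>f_3/8\ge2500$. Also $f_2(a,c)\le200f_3/f_2(a,b)<1600$, and likewise for $\{b,c\}$. So this triple contains exactly one close pair.

If none of the ten triples were isolated, the close pairs would form a matching on five points with an edge inside every triple. No such matching exists. Hence one of the ten triples is isolated, and (3) follows by symmetry.

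*Step 4: the case $l=3$.* If (3) holds, Step 2 gives $m\gtrsim n^3$. Otherwise, with probability at least $1/2$ the triple is not isolated and $f_1\le2$ at each of its points. Since $\nu_2(a,b)\le\nu_1(a)$, such a triple has $\nu_3<16/n^2$. Hence $6m\ge n^2/32$. ∎

## 6 Long sub-files

**Theorem 6.1.** *Let $0<\delta\le1/2$ and let $n$ be sufficiently large. If $n^\delta\le l\le n^{1-\delta}$ and $ml\ge n$, then $2e+1\ge n^{3/2-\delta}/\sqrt{ml}$.*

Theorem 3.1 follows: use Theorem 5.1 when $l\le n^{\delta/7}$, and Theorem 6.1 with $\delta/7$ otherwise.

The cubic part of $F$ no longer suffices, because long sub-files can cover all triples evenly. Instead we add noise, so that each median responds approximately like a smooth function of one linear form. A high odd derivative of $F$ is then close to a sum of tensor powers, all with the same sign. These cannot cancel, because the centred indicators of two sub-files are never strongly negatively correlated. The noise has to be matched to the overlap structure of the design.

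We may assume $ml\le n^3$ and $g\le n^{1-\delta}$. In this section implied constants depend only on $\delta$, and $A\prec B$ means $A\le n^{o(1)}B$. Put
$$\gamma=\delta/5,\quad\eta=\gamma^2,\quad\kappa=\lceil1/(2\gamma)\rceil,\quad J=\lceil12/\eta\rceil,\quad r_0=2\lceil10/\gamma\rceil,$$
$$\gamma'=\frac{\eta}{4\cdot3^Jr_0},\quad R_0=2\lceil10/\gamma'\rceil,\quad\phi=n^{-\gamma'},\quad\theta=e^{-\sqrt{\log n}}.$$
Note that $1/\theta\prec1$, while $\theta$ times any fixed power of $\log n$ tends to $0$.

A *noise* is a centred Gaussian vector $U$ in $Z$ with $\operatorname{Var}U_a\lesssim\theta^2$ for all $a$. Given a noise, define for $z\in Z$
$$s_i^2=1+\frac{\operatorname{Var}U(S_i)}l,\qquad y_i(z)=\frac{z(S_i)}{s_i\sqrt l},$$
$$N_i(z)=\max\Big(|y_i(z)|,\frac{\|z\|_\infty}\theta\Big),\qquad N(z)=\max_iN_i(z).$$
We need two lemmas.

**Lemma 6.1** (Smoothing lemma). *Fix an odd $q$. For every noise there are symmetric $q$-linear forms $T_i$ on $Z$ such that, uniformly,*
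$$T_i(z_1,\dots,z_q)=\prod_\nu y_i(z_\nu)+o(1)\prod_\nu N_i(z_\nu),\tag{4}$$
$$\Big|\sum_i\omega_iT_i(z_1,\dots,z_q)\Big|\prec\Delta\prod_\nu N(z_\nu),\qquad\text{where }\ \Delta=\frac{g\sqrt l}{n}\sum_i\frac{\omega_i}{s_i}.\tag{5}$$

**Proof.** Define the polynomial
$$f_i(u)=\sqrt n\sum_{x\text{ balanced}}\operatorname{sgn}x(S_i)\prod_a\frac{1+u_ax_a}2.$$
Let $\chi(u)$ be the indicator of $\|u\|_\infty\le\sqrt\theta$. The probability that $\|U\|_\infty>\sqrt\theta/2$ is $n^{-\omega(1)}$. For $z\in Z$ with $\|z\|_\infty\le\theta$, put
$$H_i(z)=E[\chi(U)f_i(U+z)].$$

*Step 1: the shape of $H_i$.* Let $u\in Z$ with $\|u\|_\infty\le2\sqrt\theta$. Lemma 4.2, applied outside $S_i$, shows that $\sqrt n\Pr_u(x\text{ balanced}\mid x(S_i)=w)$ is bounded and equals
$$c_0+O\big(\theta+(w-u(S_i))^2/n\big),\qquad c_0=2\sqrt{2/\pi}.$$
Let $\Psi=2\Phi-1$, with $\Phi$ the standard normal distribution function. The Berry–Esseen theorem then gives $f_i(u)=c_0\Psi(u(S_i)/\sqrt l)+O(\theta)$. Averaging over $U$,
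$$H_i(z)=c_0\Psi(y_i(z))+O(\theta).\tag{6}$$

*Step 2: the weighted sum is small.* The probability $\Pr_u(x(S_i)=w)$ is $O(l^{-1/2})$. By Hoeffding's inequality it is $n^{-\omega(1)}$ unless $|u(S_i)-w|\le\sqrt l\log n$. For $u=U+z$, this last event has probability $O(\log n/s_i)$. Lemma 4.1 b) and the boundedness in Step 1 therefore give
$$\Big|\sum_i\omega_iH_i(z)\Big|\lesssim\frac{gl}n\sum_i\frac{\omega_i\log n}{s_i\sqrt l}=\Delta\log n.\tag{7}$$

*Step 3: an analytic version of $H_i$.* Let $v^2=\operatorname{Var}U(S_i)$, $Y=U(S_i)/v$ and $h=E[YU]$, with $Y=h=0$ if $v=0$. Then $h\in Z$, $h(S_i)=v$ and $\|h\|_\infty\lesssim\theta$. For $z$ in the complexification of $Z$, put
$$\zeta=\frac{v\,z(S_i)}{l+v^2},\qquad z'=z-\zeta h,\qquad G_i(z)=E\big[\chi(U)f_i(U+z')e^{\zeta Y-\zeta^2/2}\big].$$
The function $G_i$ is entire. Moreover $|\zeta|\le|y_i(z)|$ and $|z'(S_i)|\le\sqrt l\,|y_i(z)|$.

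For real $z$ with $N_i(z)\le1$, the exponential factor shifts the mean of $U$ to $\zeta h$. Hence
$$G_i(z)=E[\chi(U+\zeta h)f_i(U+z)]=H_i(z)+n^{-\omega(1)}.$$

For complex $z$ with $N_i(z)\le10$, we claim that $|G_i(z)|\lesssim n^{3/2}$. Let $u=U+z'$ with $\chi(U)=1$, and let $T$ be $S_i$ or its complement. Then $\|u\|_\infty\le1/2$, $|T|\ge l$ and $|\operatorname{Im}u(T)|\le10\sqrt l$. For real $\psi$,
$$\prod_{a\in T}|\cos\psi+iu_a\sin\psi|^2\le\exp\big(-\tfrac34|T|\sin^2\psi+2|\operatorname{Im}u(T)||\sin\psi|\big)\lesssim1.$$
The polynomial extending $\Pr_u(x(T)=w)$ is a Fourier coefficient of $\prod_{a\in T}(\cos\psi+iu_a\sin\psi)$, so it is bounded. Now $f_i(u)/\sqrt n$ is a signed sum of $O(l)$ products of two such polynomials. Also $E|e^{\zeta Y-\zeta^2/2}|\lesssim1$. This proves the claim.

*Step 4: differentiation.* Suppose a function is analytic and $O(n^{3/2})$ on $|\tau|\le10$, and at most $\epsilon$ in modulus on $[-1,1]$, where $\epsilon\ge n^{-2}$. Truncate its Taylor series at degree $\lceil5\log n\rceil$ and apply Markov's inequality. Its $q$th derivative at $0$ is then $O(\epsilon\log^qn)$.

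Apply this to $G_i(\tau z)-c_0\Psi(\tau y_i(z))$ for $N_i(z)\le1$, using (6). Apply it also to $\sum_i\omega_iG_i(\tau z)$ for $N(z)\le1$, using (7) and $\Delta\gtrsim1/n$. Since $q$ is odd, $\Psi^{(q)}(0)\ne0$. Set
$$T_i=\frac{D^qG_i(0)}{c_0\Psi^{(q)}(0)}.$$
Polarization gives (4) and (5). ∎

**Lemma 6.2** (Choice of scale lemma). *There exist a noise, a number $\sigma\ge1$, a subspace $V\subset Z$, an orthogonal projection $Q$ onto a subspace of $V$, vectors $v_1,\dots,v_m\in V$ of length at most $1$, and disjoint sets $I,\mathcal B\subset[m]$ with the following properties. Write $W=\sum_{j\in I}\omega_j$, and for $j\in I$ write $\hat v_j=v_j/|v_j|$ and $b_j=Qv_j/|Qv_j|$.*

a) *For $z\in V$, we have $y_i(\sigma z)=\langle v_i,z\rangle$ and $\sigma\|z\|_\infty\le|z|$.*

b) *$W\ge1/n$, $\ \sum_i\omega_i/s_i\prec n^{\gamma/2}W/\sigma$, and $\sum_{i\in\mathcal B}\omega_i|v_i|\prec n^{-\eta}W$.*

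c) *For $j\in I$, we have $|v_j|\gtrsim1$ and $|Qv_j|^2\gtrsim\phi$. Both $\sigma\|\hat v_j\|_\infty$ and $\sigma\|b_j\|_\infty$ are at most $\theta n^{-\gamma/2}$.*

d) *For $i\notin\mathcal B$ and $j\in I$, we have $\langle v_i,\hat v_j\rangle\ge-O(\phi)$.*

e) *For every $z$, we have $\sum_{j\in I}\langle b_j,z\rangle^2\le\Lambda|z|^2$, where $\Lambda=2n^{5\gamma}\sigma^2m/(n\phi)$.*

**Proof.** *Step 1: heavily used observations.* Let $B$ be the set of observations lying in more than $n^\gamma t$ sub-files, so $|B|\le n^{1-\gamma}$. Put $\beta_i=|S_i\cap B|/l$, and call $i$ *crowded* if $\beta_i>1/2$.

The indices with $\beta_i\le4n^{-\gamma}$ have total weight at least $1/2$. To see this, set $x=1$ on $B$ and take independent signs of mean $-2n^{-\gamma}$ elsewhere. By Hoeffding's inequality, with positive probability $x([n])\le-n^{1-\gamma}/2\le-g$ and $x(S_i)>0$ for all $i$ with $\beta_i>4n^{-\gamma}$. Lemma 4.1 a) gives the assertion.

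*Step 2: levels.* Let $P_0$ be the orthogonal projection onto the vectors of $Z$ that vanish on $B$. Put
$$p_i=P_0\mathbf 1_{S_i}/\sqrt l,\qquad A=\sum_ip_ip_i^{\mathsf T}.$$
Direct calculation gives
$$|p_i|\le1,\quad\|p_i\|_\infty\le l^{-1/2},\quad\langle p_i,p_j\rangle\ge-2n^{-\delta},\quad A_{aa}\le\alpha:=2n^\gamma m/n.$$
Also $|p_i|^2\ge1/3$ unless $i$ is crowded.

Put $\sigma_k=n^{\gamma k}$. For $k\ge1$, let $P_k$ be the spectral projection of $A$ for the eigenvalues at least $\lambda_k=\alpha n^{2\gamma}\sigma_k^2$. Since $P_k\preceq A/\lambda_k$,
$$\sigma_k^2(P_k)_{aa}\le n^{-2\gamma}\qquad(k\ge1).\tag{8}$$
Since $\operatorname{tr}A\le\alpha n$, we have $P_\kappa=0$.

The *level* $k_i$ of an uncrowded $i$ is the largest $k\in\{0,\dots,\kappa\}$ with $|p_i-P_kp_i|^2\le k\phi$. Then $k_i<\kappa$ and
$$|(P_{k_i}-P_{k_i+1})p_i|^2>\phi.$$
For $k\le k_i$ we have $|p_i-P_kp_i|^2\le\kappa\phi$, and so $|P_kp_i|\ge1/2$.

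*Step 3: selecting a level.* With independent standard Gaussians, $\xi_0$ a scalar and the $\xi_k$ vectors, define the noise
$$U^*=\theta\xi_0\Big(\mathbf 1_B-\frac{|B|}n\mathbf 1\Big)+\sum_{1\le k<\kappa}\sigma_kP_k\xi_k.$$
Let $s_i^*$ be its values of $s_i$. Put $\ell_i=\omega_i/s_i^*$ and $L=\sum_i\ell_i$.

By (8), $s_i^*\lesssim n^{-\gamma}\sqrt l$ whenever $\beta_i\le4n^{-\gamma}$. Step 1 therefore gives $L\gtrsim n^\gamma/\sqrt l$. A crowded index has $s_i^*\ge\theta\sqrt l/3$. So the crowded indices contribute $\prec n^{-\gamma}L$ to $L$.

Let $L_k$ be the contribution of level $k$, and choose $k$ to maximize $n^{-\eta k}L_k$. Then $L_k\gtrsim n^{-\gamma/2}L$, and $L_{k'}\le n^{-\eta}L_k$ for $k'<k$. Let $\mathcal B$ consist of the crowded indices and those of level below $k$.

Split level $k$ dyadically according to $s_i^*$. This gives a set $I$ on which $s\le s_j^*<2s$ for some $s\ge1$, and which contributes $\gtrsim L_k/\log n$. Consequently
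$$L\prec n^{\gamma/2}W/s,\qquad\sum_{i\in\mathcal B}\ell_i\prec n^{-\eta}W/s.$$
The first of these also gives $W\ge1/n$.

*Step 4: the final noise.* Put $\sigma=\sigma_k$, $P=P_k$ and $Q=P_k-P_{k+1}$, and let $V$ be the range of $P$. For $j\in I$ we have $s_j^*\ge\sigma/2$, so $\sigma/s\le4$. With a new independent Gaussian vector $\xi$, let
$$U=(\sigma/s)U^*+\sigma P\xi,$$
omitting the second term if $k=0$. By (8) this is a noise, and
$$s_i\ge\frac{\sigma s_i^*}{4s},\qquad s_i\ge\sigma|Pp_i|,\qquad s_j^2\le6\sigma^2\quad(j\in I).$$
Define $v_i=\sigma Pp_i/s_i$. Then $|v_i|\le\min(1,4s/s_i^*)$.

Part a) follows from the definition and (8); its second assertion is trivial when $k=0$. Part b) follows from Step 3, and the first two assertions of c) from Step 2.

The sup norms in c) are $O(n^{-\gamma}\phi^{-1/2})$, which is small enough. For $k\ge1$ this follows from (8). For $k=0$, use $\|p_j\|_\infty\le l^{-1/2}$ and apply (8) to $P_1p_j$.

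For d), we have $\langle Pp_i,Pp_j\rangle\ge-2n^{-\delta}-\kappa\phi$, while $\sigma/s_i\le2$ and $|Pp_j|\ge1/2$. Finally,
$$\sum_{j\in I}b_jb_j^{\mathsf T}\preceq QAQ/\phi\preceq(\lambda_{k+1}/\phi)\,\mathrm{Id},$$
which is e). ∎

**Proof of Theorem 6.1.** Take the objects of Lemma 6.2. We construct one number from the forms $T_i$ and estimate it from both sides.

*Step 1: choosing the order $q$.* For $i,j\in I$, put
$$K_{ij}=\langle\hat v_i,\hat v_j\rangle^{R_0}\langle b_i,b_j\rangle^{r_0}\in[0,1],\qquad D_j(h)=\sum_{i\in I}\omega_iK_{ij}^h.$$
The indices $j\in I$ with $\omega_j\ge W/(2m)$ have total weight at least $W/2$. For each of them,
$$D_j(3^J)/D_j(1)\ge\omega_j/W\ge n^{-3}.$$
By the inequality of arithmetic and geometric means, the average of $D_j(3h)/D_j(h)$ over $h\in\{1,3,\dots,3^{J-1}\}$ is at least $n^{-3/J}$. So for one such $h$, the numbers $c_j=\omega_j/D_j(h)\in(0,1]$ satisfy
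$$\sum_{j\in I}c_jD_j(3h)\ge\tfrac12n^{-\eta/4}W.$$
Put $R=hR_0$, $r=hr_0$ and $q=2R+1+2r$. Then $q$ is odd and bounded in terms of $\delta$.

For real numbers $z_j$, apply $2ab\le a^2+b^2$ with $a=|z_i|/D_i(h)$ and $b=|z_j|/D_j(h)$. This gives
$$\sum_{i,j\in I}c_ic_j|z_iz_j|K_{ij}^h\le\sum_{j\in I}c_jz_j^2.\tag{9}$$
The tensors $\Gamma_j=\hat v_j^{\otimes R}\otimes b_j^{\otimes r}$ have Gram matrix $(K_{ij}^h)$. By duality, (9) implies $\sum_jc_j\langle\Gamma_j,\Gamma\rangle^2\le|\Gamma|^2$ for every tensor $\Gamma$. In particular,
$$\sum_{j\in I}c_j\langle v,\hat v_j\rangle^{2R}\langle v,b_j\rangle^{2r}\le1\qquad\text{whenever }|v|\le1.\tag{10}$$

With the forms of Lemma 6.1, define
$$T_{ij}=T_i(\underbrace{\sigma\hat v_j,\dots,\sigma\hat v_j}_{2R+1},\underbrace{\sigma b_j,\dots,\sigma b_j}_{2r}),\qquad\Theta=\sum_{i=1}^m\sum_{j\in I}\omega_ic_jT_{ij}.$$

*Step 2: $\Theta$ is large.* Put $M_{ij}=\langle v_i,\hat v_j\rangle^{2R+1}\langle v_i,b_j\rangle^{2r}$. We claim that
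$$T_{ij}=(1+o(1))M_{ij}+O(n^{-20}).$$
If both inner products have modulus at least $n^{-\gamma/2}$, this follows from (4) and parts a) and c) of Lemma 6.2. Otherwise both $T_{ij}$ and $M_{ij}$ are $O(n^{-\gamma r})=O(n^{-20})$.

If $i\notin\mathcal B$ and $M_{ij}<0$, part d) gives $|M_{ij}|\lesssim\phi^{2R}\le n^{-20}$. If $i\in I$, parts c) and d) give
$$M_{ij}\ge c\,\phi^rK_{ij}^{3h}-O(n^{-20}),$$
and $\phi^r\ge n^{-\eta/4}$. Since $\sum_jc_j\le m\le n^3$, the indices $i\notin\mathcal B$ contribute at least $c\,n^{-\eta/2}W-O(n^{-17})$ to $\Theta$.

For $i\in\mathcal B$, inequality (10) gives $\sum_jc_j|M_{ij}|\le|v_i|$. By part b), the contribution of these indices has modulus $\prec n^{-\eta}W$. As $W\ge1/n$, we conclude that
$$\Theta\gtrsim n^{-\eta/2}W.\tag{11}$$

*Step 3: $\Theta$ is small.* Let $\xi_1,\dots,\xi_{q-1}$ be independent standard Gaussian vectors in $V$, and put
$$w=\sum_{j\in I}c_j\Big(\prod_{\nu\le2R+1}\langle\xi_\nu,\hat v_j\rangle\Big)\Big(\prod_{\nu>2R+1}\langle\xi_\nu,b_j\rangle\Big)b_j.$$
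Since $E[\langle\xi_\nu,z\rangle\xi_\nu]=z$ for $z\in V$, multilinearity gives
$$\Theta=E\sum_i\omega_iT_i(\sigma\xi_1,\dots,\sigma\xi_{q-1},\sigma w).$$
For any $z$, inequality (9) and part e) give
$$E\langle w,z\rangle^2=\sum_{i,j\in I}c_ic_j\langle\hat v_i,\hat v_j\rangle^{2R+1}\langle b_i,b_j\rangle^{2r-1}\langle b_i,z\rangle\langle b_j,z\rangle\le\Lambda|z|^2.$$

By part a), $z\mapsto N(\sigma z)$ is the maximum modulus of $m+n$ linear functionals on $V$, each of norm at most $1/\theta$. Apply hypercontractivity with $p=\log n$. The $L^p$ norm of $N(\sigma w)$ is $\prec\sqrt\Lambda$, and that of each $N(\sigma\xi_\nu)$ is $\prec1$. Hölder's inequality, (5) and part b) now give
$$\Theta\prec\Delta\sqrt\Lambda\prec\frac{g\sqrt l}n\cdot\frac{n^{\gamma/2}W}\sigma\cdot\sigma\sqrt{\frac{n^{5\gamma}m}{n\phi}}=n^{3\gamma+\gamma'/2}\,\frac{g\sqrt{ml}}{n^{3/2}}\,W.$$
Compare this with (11). Since $3\gamma+\gamma'/2+\eta/2<\delta$, the theorem follows. ∎

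## 7 Applications

**The exact median.** An exact design uses every observation, so $ml\ge n$. Table 1 now follows from Theorems 3.1, 3.2 and 5.1 and Example 3.1. In particular, for $5\le l\le n^{1-\delta}$ the average observation must be read $n^{2-o(1)}$ times.

**Comparison with coarsening.** With $m$ retained values from sub-files of length $l$, the coarsening algorithm of Hosseini (2010) has probability loss $O(n/(ml))$ and reads the data once. Let $\epsilon=n^{-c}$ with $0<c\le1$. To reach loss $\epsilon$, coarsening needs $O(n/(l\epsilon))$ values. For $5\le l\le n^{1-\delta}$, the best median of medians needs $n^{1+o(1)}/(l\epsilon^2)$ values and $\epsilon^{-2}n^{o(1)}$ passes.

**Majority circuits.** Consider a threshold gate with nonnegative weights applied to majority gates, each on $l$ distinct variables, where $5\le l\le n^{1-\delta}$. If this circuit computes the majority of $n$ bits, it has at least $n^{3-o(1)}$ wires, and $O(n^3)$ wires suffice. The top threshold may be arbitrary. Indeed $F$ is odd, so if any threshold separates the two classes of inputs, then Lemma 4.1 a) holds, and that is all the proofs use.

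**Remark.** We have not treated sub-files of unequal lengths, or lengths between $n^{1-o(1)}$ and $n/2$, where Example 3.2 shows that the answer changes. For long sub-files the factor $n^{o(1)}$ remains, so Theorem 6.1 determines exponents but not constants.

## References

Alsabti, K., Ranka, S. and Singh, V. (1997). A one-pass algorithm for accurately estimating quantiles for disk-resident data. *Proc. VLDB*.

Dinur, I., Friedgut, E., Kindler, G. and O'Donnell, R. (2007). On the Fourier tails of bounded functions over the discrete cube. *Israel J. Math.* 160.

Engels, C., Garg, M., Makino, K. and Rao, A. (2020). On expressing majority as a majority of majorities. *SIAM J. Discrete Math.* 34.

Hosseini, R. (2010). Approximating quantiles in very large datasets. arXiv preprint.

Hrubeš, P., Natarajan Ramamoorthy, S., Rao, A. and Yehudayoff, A. (2019). Lower bounds on balancing sets and depth-2 threshold circuits. *Proc. ICALP*.

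Kulikov, A. S. and Podolskii, V. V. (2017). Computing majority by constant depth majority circuits with low fan-in gates. *Proc. STACS*. arXiv:1610.02686.

Lecomte, V., Ramakrishnan, P. and Tan, L.-Y. (2022). The composition complexity of majority. arXiv:2205.02374.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.

Posobin, G. (2017). Computing majority with low-fan-in majority queries. arXiv preprint.

Radhakrishnan, J. and Ta-Shma, A. (2000). Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM J. Discrete Math.* 13.

Rousseeuw, P. J. and Bassett, G. W. (1990). The remedian: a robust averaging method for large data sets. *J. Amer. Statist. Assoc.* 85.

Valiant, L. G. (1984). Short monotone formulae for the majority function. *J. Algorithms* 5.
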